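# Sieve: Optimal Reduce and Near-Optimal AllReduce Latency on Arbitrary Multiport Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sending messages directly to distant peers lowers the number of steps of a collective, but makes the messages compete for links. Multiport schedules that control this competition have been designed one topology at a time. We study arbitrary networks with equal-capacity full-duplex links and freely chosen routes. There are $n$ participants with $d$ ports each, and any two are joined by $\lambda$ edge-disjoint paths.

We present Sieve, which performs Reduce and Broadcast in the optimal $\lceil\log_{d+1}n\rceil$ steps with at most $\lceil (d+1)/\lambda\rceil$ messages per link. In particular, it is congestion-free whenever $\lambda>d$. For AllReduce with multipath routing and any integer congestion budget $c\ge(d+1)/\lambda$, we show that the optimal number of steps is

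$$\log_{d+1}n+\max\Big\{0,\ \log_{d+1}\frac1{ch}\Big\}\ \pm\ \big(\log_{d+1}\log n+O(1)\big),$$

where $h$ is the edge expansion of the network. The lower bound allows arbitrary coding at the participants. We also show that congestion-free all-port Broadcast on the $d$-dimensional hypercube takes exactly $\lceil d/\log_2(d+1)\rceil$ steps for every $d$.

## 1 Introduction

Distributed training and inference spend much of their communication time in AllReduce. For short vectors, this time is governed by the number of communication steps. A participant with $d$ ports can multiply its knowledge by at most $d+1$ per step, so $\lceil\log_{d+1}n\rceil$ steps are necessary. Approaching this bound on a sparse network requires *shortcutting*: a message crosses many links within one step, and may share them with other messages.

Juerss, Addanki and Schmid [1] introduced Trivance, which completes AllReduce on a bidirectional ring in $\log_3n$ steps with a third of the congestion of Bruck's algorithm. Their work raises three questions.

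1. Can all ports of a torus be used to save steps without requiring special side lengths?
2. Does the approach extend to other multiport topologies, including Clos and hierarchical fabrics?
3. They describe minimal steps and minimal congestion as mutually exclusive. What determines the price of one in terms of the other?

In this paper, we address these questions on arbitrary networks, provided that the schedule may choose its routes. The key idea is to select the participants that remain active after each step, and to let a network flow decide who sends to whom. A suitable selection exists because fractional demands can be rounded with small error on all cuts at once.

With $\lambda$ the edge-connectivity between participants, our contributions are as follows:

- **Reduce and Broadcast.** For every size and every root, Sieve takes exactly $\lceil\log_{d+1}n\rceil$ steps on single paths. It is congestion-free if $\lambda>d$ and has congestion at most two if $\lambda=d$ (Theorem 3). The value two cannot be lowered in general (Proposition 4).
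- **AllReduce.** With multipath routing, we determine the optimal number of steps for every integer congestion budget $c\ge(d+1)/\lambda$, up to an additive $\log_{d+1}\log n+O(1)$ (Theorem 5). The formula depends on the topology only through its edge expansion. A single-path version holds for budgets larger by a constant factor (Proposition 7).
- **Completion time.** If $\lambda\ge d$ and $\log_{d+1}n\to\infty$, multipath Sieve is optimal up to a factor $1+o(1)$ in the cost model of [1], throughout the latency-bound regime $\beta m=o(\alpha)$ (Corollary 6).
- **Hypercubes.** Congestion-free all-port Reduce and Broadcast meet the counting bound in every dimension (Theorem 8).

| Network | Ports $d$ | Expansion $h$ | Optimal AllReduce steps at congestion 2 |
|---|---|---|---|
| Ring | $2$ | $\Theta(1/n)$ | $2\log_3n$ |
| Equal-sided $D$-torus, $D$ fixed | $2D$ | $\Theta(n^{-1/D})$ | $(1+1/D)\log_{2D+1}n$ |
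| Hypercube | $\log_2n$ | $1$ | $\log_{d+1}n$ |
| Any direct or switched fabric | $d\le\lambda$ | $\Omega(1)$ | $\log_{d+1}n$ |

*Table 1: Instances of Theorem 5 (multipath routing), up to an additive $\log_{d+1}\log n+O(1)$.*

## 2 Model and Preliminaries

A network is a connected undirected multigraph $G=(V,E)$. Every link carries traffic in both directions at the same rate, and faster links are modeled by parallel links. A set $P\subseteq V$ of $n\ge2$ nodes are *participants*. The other nodes are switches.

For $X\subseteq V$, let $\delta(X)$ be the number of links leaving $X$. The *connectivity* and the *expansion* are

$$\lambda=\min_{0<|X\cap P|<n}\delta(X),\qquad h=\min_{0<|X\cap P|\le n/2}\frac{\delta(X)}{|X\cap P|}.$$

Note that $h\ge2/n$. Throughout, $k=d+1\ge2$, $\log=\log_2$ and $\log_k^+x=\max\{0,\log_kx\}$. Implied constants in our theorems are absolute. Vectors on $P$ are extended by zero to $V$, and $z(X)=\sum_{v\in X}z(v)$.

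### 2.1 Latency, Bandwidth & Congestion

In one step, each participant sends at most $d$ messages and receives at most $d$ messages. Intermediate nodes only forward, and forwarding does not count against their ports. Endpoints, sizes and routes are fixed in advance. Routes need not be shortest paths.

In a *single-path* schedule, each message has one route. In a *multipath* schedule, a message may be spread over several routes to its one receiver. As usual, we ignore divisibility when splitting a message.

Let $\ell_t$ be the largest number of bits on one direction of a link in step $t$. Following [1, 2], a schedule with $s$ steps has completion time

$$C=\alpha s+\beta T,\qquad T=\sum_{t=1}^s\ell_t .$$

For vectors of $m$ bits, the schedule has *congestion* at most $c$ if $\ell_t\le cm$ for all $t$. It is *congestion-free* if this holds with $c=1$.

We repeatedly use the following form of the max-flow min-cut theorem.

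**Flow condition.** If $z(V)=0$ and $|z(X)|\le c\,\delta(X)$ for all $X$, then some flow has net outflow $z$ and uses each link in only one direction, with value at most $c$. It decomposes into paths from positive to negative nodes. If $z$ and $c$ are integral, these can be taken to be unit paths.

### 2.2 Collective Operations and Optimality

Inputs lie in an abelian group of order $2^m$. Reduce delivers their sum to a prescribed root, Broadcast delivers the root's vector to everyone, and AllReduce delivers the sum to everyone. Each requires at least $\lceil\log_kn\rceil$ steps.

In lower bounds, a message may be any function of its sender's input and of the messages it received earlier. AllReduce is then subject to a second obstruction, proved in Appendix A.

**Lemma 1 (Cut bound).** *Every AllReduce schedule with $s$ steps satisfies*

$$T\ge \frac{mn}{2h\,k^{s-1}}.$$

### 2.3 State-of-the-art Algorithms

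**Rings and tori.** Swing [2] and Trivance [1] choose peers by arithmetic on node coordinates. Their latency-oriented variants take $\log_2n$ and $\log_3n$ steps, and have congestion of order $n^{1/D}$ on equal-sided $D$-tori. Circuit-switched Broadcast schemes attain or approach $\log_{2D+1}n$ steps using the geometry of the torus [3, 4].

**Hypercubes.** Ho and Kao [5] broadcast in $\Theta(d/\log d)$ steps. Bermond et al. [6] obtain almost optimal schemes from nested binary codes and network flows. A chain of linear codes grows by a power of two in each step, so it needs at least $d/\lfloor\log(d+1)\rfloor$ steps.

**Arbitrary networks.** Farley [7] proved that, with one port, every connected graph broadcasts in $\lceil\log_2n\rceil$ steps along edge-disjoint paths. Theorem 3 is a multiport counterpart of this result.

## 3 Motivation

A general network has no coordinates from which to compute peers. One can simulate a ring along an Euler tour of a spanning tree, but radix $k$ then places up to order $d$ messages on a tree link while other links stay idle.

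Reduce offers a freedom that fixed peer patterns do not use: it does not matter which surviving participant receives a given partial sum. Suppose that the set $A$ holds the partial sums, and that $A'\subseteq A$ with $|A'|=|A|/k$ should hold them after the next step. By the flow condition, this step can be made congestion-free if

$$\big|\,|A\cap X|-k\,|A'\cap X|\,\big|\le\delta(X)\qquad\text{for all }X\subseteq V.$$

We therefore need a $1/k$ sample of $A$ that is accurate on every cut.

## 4 Sieve

### 4.1 Selecting the Survivors

**Lemma 2 (Rounding).** *Let $b\in\mathbb R^P$ have an integer sum, and let $r\in P$. There is $a\in\mathbb Z^P$ with the same sum such that $a(r)=\lceil b(r)\rceil$, $a(v)\in\{\lfloor b(v)\rfloor,\lceil b(v)\rceil\}$ for all $v$, and*

$$|a(X)-b(X)|\le\delta(X)/\lambda\qquad\text{for all }X\subseteq V.$$

This is a real-valued, rooted form of the sharp modulo-orientation theorems recently obtained by Jafari [8] and Naserasr [9]. We claim no priority for the lemma or its proof idea. Appendix B gives a complete proof of the form we need.

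The proof assigns conductances that equalize the edge probabilities of a random spanning tree. It then chooses $a$ so that $b-a$ has minimum electrical energy. A large current on any edge would contradict minimality.

### 4.2 Latency-Optimal Reduce and Broadcast

**Theorem 3 (Latency-optimality).** *For every network and every root $r\in P$, there are single-path Reduce and Broadcast schedules with exactly $\lceil\log_{d+1}n\rceil$ steps, in which each link carries at most $\lceil(d+1)/\lambda\rceil$ messages of $m$ bits per step.*

*Proof.* We construct sets $P=A_0\supseteq A_1\supseteq\cdots$, all containing $r$. The members of $A_t$ hold partial sums that together include every input exactly once.

Write $|A_t|=kq+\rho$ with $1\le\rho\le k$, and define

$$b(v)=\begin{cases}1/k,&v\in A_t\setminus\{r\},\\ 1-(\rho-1)/k,&v=r,\\ 0,&\text{otherwise.}\end{cases}$$

The sum of $b$ is $q+1=\lceil|A_t|/k\rceil$. Lemma 2 rounds $b$ to the indicator $a$ of a set $A_{t+1}\subseteq A_t$ of this size, with $r\in A_{t+1}$.

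The integer vector $z=k(b-a)$ equals $1$ on $A_t\setminus A_{t+1}$, equals $-d$ on $A_{t+1}\setminus\{r\}$, and equals $1-\rho\in[-d,0]$ at $r$. It vanishes elsewhere and satisfies $|z(X)|\le(k/\lambda)\delta(X)$.

The flow condition gives one path from each member of $A_t\setminus A_{t+1}$ to $A_{t+1}$. At most $d$ paths end at any participant, and at most $\lceil k/\lambda\rceil$ use any link. We send the partial sums along these paths and reduce them on arrival.

Since $|A_t|=\lceil n/k^t\rceil$, only $r$ remains after $\lceil\log_kn\rceil$ steps. Reversing the schedule gives Broadcast. ∎

### 4.3 Tightness of the Congestion

Suppose that $n$ is a power of $k$ and the root has exactly $\lambda$ links. In a latency-optimal Broadcast, the root must send $d$ full vectors in the first step. On single paths, this forces congestion $\lceil d/\lambda\rceil$, which matches Theorem 3 unless $\lambda$ divides $d$. In that remaining case, the extra unit can be necessary.

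**Proposition 4.** *There is a network with $d=\lambda=3$ and $n=64$ that has no congestion-free Broadcast in three steps.*

*Proof.* Take the Petersen graph as a network of ten switches. Attach ten participants to one switch and six to each of the others, each participant by three parallel links. Then $\lambda=3$.

In a three-step Broadcast, the number of participants influenced by the root must quadruple in every step. In the last step, 16 participants therefore send three full vectors each, and the other 48 receive one each.

Count each of these messages as a unit flow. A switch with $p$ participants, of which $j$ are senders, has net outflow $4j-p\equiv2\pmod4$ into the Petersen graph. If the step is congestion-free, flow integrality gives a flow with these net outflows and values in $\{0,\pm1\}$.

At every switch, exactly two Petersen edges then carry flow, either both inward or both outward. These edges form a 2-factor whose cycles are all even. The Petersen graph has no such 2-factor. ∎

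## 5 AllReduce on Arbitrary Networks

Reduce followed by Broadcast takes $2\lceil\log_kn\rceil$ steps. Sieve improves on this by stopping the reduction as soon as the network can support unrestricted communication among the survivors. Define

$$L(c)=\log_kn+\log_k^+\frac1{ch}.$$

For $c\ge1$, we have $L(c)\le2\log n$.

**Theorem 5 (Steps versus congestion).** *For every network and every integer $c\ge k/\lambda$, the minimum number $s^*$ of steps of a multipath AllReduce with congestion at most $c$ satisfies*

$$L(c)-\log_k\log n-1\ \le\ s^*\ \le\ L(c)+\log_k\log n+O(1).$$

Thus each factor of $k$ in the congestion budget saves about one step, until the budget reaches $1/h$. On a ring, $1/h$ is linear in $n$. This explains why the latency-optimal variant of Trivance has such high congestion.

*Proof of the lower bound.* If $ch\ge1$, then $L(c)=\log_kn$ and the counting bound applies. Otherwise, Lemma 1 and $T\le scm$ give

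$$k^{L(c)}=\frac n{ch}\le2s\,k^{s-1}\le s\,k^s.$$

Either $s\ge L(c)$, or $s<2\log n$ and hence $s\ge L(c)-\log_k(2\log n)$. ∎

### 5.1 Communication Pattern

We now prove the upper bound. Replacing each link by $c$ parallel copies multiplies both $\lambda$ and $h$ by $c$. We may therefore assume that $c=1$ and $\lambda\ge k$.

We use the theorem of Leighton and Rao [10] for product demands in the following form. There is an absolute constant $\kappa\ge1$ such that $1/n$ units can be routed simultaneously between all ordered pairs of participants, with load at most $\kappa\log n/h$ on every link.

**Hubs.** Let $N$ be the largest power of $k$ with

$$N\le\max\Big\{1,\ \min\Big\{n,\ \frac{nh}{2\kappa k^2\log n}\Big\}\Big\}.$$

Apply Lemma 2 to the constant vector $N/n$. This gives a set $H$ of $N$ *hubs* with

$$\Big|\,|H\cap X|-\frac Nn|P\cap X|\,\Big|\le\frac{\delta(X)}k\qquad\text{for all }X.\tag{1}$$

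**Gathering.** Run $j=\lceil\log_k(n/N)\rceil$ steps of Theorem 3, so that $|A_j|\le N$. If $X$ separates two participants, then $\delta(X)\ge k$, and Lemma 2 gives

$$|A_{t+1}\cap X|\le\frac{|A_t\cap X|}k+1+\frac{\delta(X)}k\le\frac{|A_t\cap X|+2\delta(X)}k .$$

Iterating this and applying (1) yields

$$|A_j\cap X|\le\frac{|P\cap X|}{k^j}+\frac{2\delta(X)}{d}\le|H\cap X|+3\delta(X).$$

The inequality between the outer terms also holds if $X$ contains all participants or none. By the max-flow min-cut theorem, the members of $A_j$ can be joined to distinct hubs with at most three paths per link.

We send the partial sums along these paths in thirds, which takes three congestion-free steps. A hub to which no partial sum is assigned starts from zero.

**Exchange.** If $N=1$, this phase is empty. Otherwise, label the hubs by base-$k$ strings of length $\log_kN$. In step $i$, each hub exchanges its vector with the $d$ hubs that differ from it only in digit $i$, and adds what it receives. After $\log_kN$ steps, every hub holds the global sum.

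It remains to route one such step without congestion. By (1), there is a flow $\varphi$ in which every hub emits one unit and every participant absorbs $N/n$. It uses each link in one direction, with value at most $1/k$.

Decompose $\varphi$ into unit flows $\varphi_x$, one for each hub $x$. Let $\pi_x$ be the distribution on $P$ at which $\varphi_x$ ends. Then $\sum_x\pi_x(v)=N/n$ for every $v\in P$.

The route of a message from hub $x$ to hub $y$ has three segments, all traversed within the same step:

1. The message spreads along $\varphi_x$.
2. For all $u,v\in P$, a share $\pi_x(u)\pi_y(v)$ travels from $u$ to $v$.
3. The message is collected along $\varphi_y$ in reverse.

We measure loads in units of $m$. Every hub sends and receives $d$ messages. The first segments therefore load each link by at most $d/k$ in the direction of $\varphi$. The third segments load it by at most $d/k$ in the *opposite* direction.

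In the second segments, each participant is the origin of $dN/n$ units and the destination of $dN/n$ units. Route this traffic through a uniformly distributed intermediate participant, as in [11]. This produces two uniform demands, whose total load is at most

$$2\cdot\frac{dN}n\cdot\frac{\kappa\log n}h\le\frac1k .$$

Each direction of each link thus carries at most $d/k+1/k=1$.

**Dissemination.** Reversing the gathering phase delivers the sum to all participants. The total number of steps is at most

$$2(j+3)+\log_kN\le\log_kn+\log_k(n/N)+8 .$$

Since $n/N\le k\max\{1,\ 2\kappa k^2\log n/h\}$, this is at most $L(1)+\log_k\log n+O(1)$. This completes the proof of Theorem 5. ∎

### 5.2 Completion Time

Let $\mu=\beta m/\alpha$ be the time to transmit one vector, measured in startup latencies. For the default parameters of [1], $\mu=1$ corresponds to 150 kB.

**Corollary 6 (Latency-bound regime).** *Suppose that $\lambda\ge d$ and $0<\mu\le1$, and put $L=L(1/\mu)$. The minimum completion time $C^*$ over all multipath AllReduce schedules satisfies*

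$$L-\log_k\log n-1\ \le\ C^*/\alpha\ \le\ (1+2\mu)L+O(1+\log_k\log n).$$

*In particular, $C^*=(1+o(1))\,\alpha L$ if $\mu\to0$ and $\log_kn\to\infty$.*

*Proof.* For the lower bound, it suffices to consider schedules with $s<L-\log_k(2\log n)$. Since $s\ge\log_kn$, we then have $k^L=n\mu/h$. Lemma 1 gives

$$\beta T/\alpha\ge k^{L-s}\ge2\log n\ge L.$$

For the upper bound, apply Theorem 5 with $c=\max\{2,\lceil1/(\mu\log n)\rceil\}$. This is admissible because $k/\lambda\le2$. The schedule has $s\le L+2\log_k\log n+O(1)$ steps, so $s=O(\log n)$. Its completion time is at most

$$\alpha s(1+c\mu)\le\alpha s\,(1+2\mu+1/\log n).\qquad∎$$

### 5.3 Single-Path Routing

Only the exchange phase spreads messages over several routes. This can be avoided at the price of a constant factor in congestion. The proof is in Appendix C.

**Proposition 7.** *There is an absolute constant $c_0$ such that, for every network and every $c\ge c_0\lceil k/\lambda\rceil$, some single-path AllReduce has congestion at most $c$ and takes at most $L(c)+O(1+\log_k\log n)$ steps.*

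## 6 All-Port Networks and Hypercubes

Tori and hypercubes have $\lambda=d$ when every node participates and has one port per link. For any network with $\lambda=d\ge2$, Theorem 3 offers two options for Reduce and Broadcast:

- $\lceil\log_{d+1}n\rceil$ steps with congestion at most two;
- $\lceil\log_dn\rceil$ congestion-free steps, by leaving one port unused.

Neither option requires special side lengths. On a $16\times16\times16$ torus, the second takes five steps, which already equals the lower bound $\lceil\log_74096\rceil$. On hypercubes, the gap between the two options can always be closed.

**Theorem 8 (Hypercubes).** *For every $d\ge1$, the minimum number of steps of a congestion-free Reduce or Broadcast on the $d$-dimensional hypercube with $d$ ports is $\lceil d/\log_2(d+1)\rceil$. It is attained on edge-disjoint paths.*

The first set of survivors consists of a linear code and part of one of its cosets, which removes the restriction to powers of two. Later sets are small enough that edge isoperimetry alone supplies the routes. The full proof is in Appendix D.

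## 7 Discussion

**Routing and synthesis.** Trivance uses shortest paths, whereas Sieve needs explicitly installed routes. Our cost model does not charge per hop. We prove that the schedules exist, but we do not bound the time needed to compute them, and we report no simulations.

**Large vectors.** Corollary 6 concerns the latency-bound regime. Sieve sends whole vectors and does not replace Reduce-Scatter algorithms when transmission time dominates.

**The case $\lambda=d$.** Proposition 4 rules out a universal congestion-free schedule with exactly $\lceil\log_{d+1}n\rceil$ steps. We do not know whether $(1+o(1))\log_{d+1}n$ steps always suffice for fixed $d$, or whether every torus attains the exact bound.

## 8 Related Work

The closest predecessors of Theorem 3 are Farley's one-port theorem [7] and the topology-specific schemes of [3–6]. Using flows to certify one Broadcast step between nested sets is due to Bermond et al. [6].

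The closest predecessor of Theorem 5 is the work of Hromkovič, Klasing, Unger and Wagener [12] on one-port gossip along edge-disjoint paths. They show that every connected graph needs between $\log_2n$ and $2\log_2n+O(1)$ two-way rounds, and that the square grid needs $1.5\log_2n-\log_2\log_2n\pm O(1)$. Lemma 1 adapts the bisection arguments of this line of work to multiple ports and coded messages.

Modulo orientations under constant edge-connectivity go back to Thomassen [13] and to Lovász, Thomassen, Wu and Zhang [14]. Hasanvand [15] added degree bounds, and the sharp connectivity threshold is in [8, 9]. The recently announced strong thin tree theorem [16] would give a cut bound like that of Lemma 2, up to an unspecified constant. Congestion-freeness needs the exact constant.

For general topologies, recent work characterizes optimal AllReduce *bandwidth* by tree packing [17, 18]. Those results are complementary to ours, since they do not optimize the number of steps.

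## 9 Conclusion

We presented Sieve, which extends shortcutting to arbitrary multiport networks with freely chosen routes. Whenever the connectivity exceeds the number of ports, Reduce and Broadcast can be latency-optimal and congestion-free at once. Under the same condition, congestion-free multipath AllReduce needs an additional $\log_{d+1}^+(1/h)$ steps, up to a doubly logarithmic error. The conflict between steps and congestion observed on rings is therefore a consequence of their low expansion.

## Appendix A: Proof of the Cut Bound

A *chain* is a sequence of messages in increasing steps, each sent by the receiver of the previous one. Let $X$ attain the minimum that defines $h$. For $u\in P\cap X$ and $v\in P\setminus X$, let $M(u,v)$ be the set of messages that lie on a chain from $u$ to $v$, have their sender in $X$, and have their receiver outside $X$.

Fix all inputs except that of $u$. We claim that the contents of $M(u,v)$ determine every message that is received outside $X$ and lies on a chain ending at $v$. We use induction on the step.

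- If the sender is in $X$, the message either belongs to $M(u,v)$ or does not depend on the input of $u$.
- If the sender is outside $X$, the message is a function of a fixed input and of earlier messages covered by the induction.

Hence $M(u,v)$ determines the output of $v$. This output takes $2^m$ values, so $M(u,v)$ contains at least $m$ bits.

A message in step $t$ lies on chains starting from at most $k^{t-1}$ participants, and on chains ending at no more than $k^{s-t}$ participants. It therefore belongs to at most $k^{s-1}$ of the sets $M(u,v)$. All messages from $X$ to its complement together contain at most $\delta(X)T$ bits. Summing over all pairs gives

$$m\,|P\cap X|\,|P\setminus X|\le k^{s-1}\delta(X)\,T .$$

The lemma follows from $|P\setminus X|\ge n/2$ and $\delta(X)=h|P\cap X|$. ∎

## Appendix B: Proof of the Rounding Lemma

Let $U$ be the set of participants at which $b$ is not an integer, and set $a=b$ outside $U$. If $U$ is empty, we are done. Otherwise $|U|\ge2$. If $r\notin U$, the condition at $r$ already holds, and we replace $r$ by any member of $U$.

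**Step 1: A regular graph on $U$.** Double every link of $G$, and attach to each $v\in U$ a new copy of $v$ by $2\lambda$ parallel edges. All degrees are now even, and any two copies are joined by $2\lambda$ edge-disjoint paths.

*Splitting off* edges $xs$ and $sy$ replaces them by an edge $xy$, which is deleted if it is a loop. This never increases a cut. Lovász [19] proved that, if all degrees are even, the edges at any vertex $s$ can be split off completely while preserving the edge-connectivity between every two other vertices.

Apply this to all original nodes, and identify the copies with $U$. We obtain a $2\lambda$-regular, $2\lambda$-edge-connected multigraph $J$ on $U$ with

$$\delta_J(X\cap U)\le2\delta(X)\qquad\text{for all }X\subseteq V.\tag{2}$$

**Step 2: The root.** Set $a(r)=\lceil b(r)\rceil$. Send the signed amount $(b(r)-a(r))/(2\lambda)$ from $r$ along each of its $2\lambda$ edges in $J$. Its absolute value is less than $1/(2\lambda)$.

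For $v\in U'=U\setminus\{r\}$, let $b'(v)$ be $b(v)$ plus the amount received from $r$. The sum of $b'$ is an integer. If $|U'|=1$, set $a=b'$ on $U'$ and go to Step 5.

**Step 3: Conductances.** Every nonempty $S\subseteq U'$ spans

$$\lambda|S|-\delta_J(S)/2\le\lambda(|S|-1)$$

edges, with equality for $S=U'$. By Edmonds' description of the spanning tree polytope [20], the constant vector $1/\lambda$ is a convex combination of spanning trees of $J-r$. This is the classical 1-tree observation of Held and Karp.

As in the maximum-entropy method of [21], consider

$$\Phi(\theta)=\ln\sum_{F}\exp\Big(\sum_{e\in F}\theta_e\Big)-\frac1\lambda\sum_e\theta_e ,$$

where $F$ ranges over the spanning trees of $J-r$. Some tree has $\sum_{e\in F}\theta_e\ge\frac1\lambda\sum_e\theta_e$, so $\Phi\ge0$. A smooth function that is bounded below has points with arbitrarily small gradient.

Give edge $e$ conductance $w_e=\exp(\theta_e)$, and let $R_e$ be the effective resistance between its ends. Kirchhoff's formula gives $\partial\Phi/\partial\theta_e=w_eR_e-1/\lambda$. For every $\varepsilon>0$, we can therefore choose positive conductances with

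$$w_eR_e\le(1+\varepsilon)/\lambda\qquad\text{for all edges $e$ of }J-r.$$

**Step 4: Minimum energy.** Let $\mathcal L^+$ be the pseudoinverse of the weighted Laplacian of $J-r$. Among integer vectors $a$ on $U'$ with the same sum as $b'$, choose one that minimizes $z^\top\mathcal L^+z$, where $z=b'-a$. A minimizer exists because this form is positive definite on vectors of sum zero.

Let $p=\mathcal L^+z$. For an edge $e=uv$, moving one unit of $a$ between $u$ and $v$ changes the energy by $R_e\pm2(p_u-p_v)$. Minimality gives $|p_u-p_v|\le R_e/2$. The electrical flow with net outflow $z$ thus carries at most

$$w_eR_e/2\le(1+\varepsilon)/(2\lambda)$$

on every edge.

**Step 5: Cuts.** Together with Step 2, we have a flow on $J$ with net outflow $b-a$ and value at most $(1+\varepsilon)/(2\lambda)$ on each edge. Hence

$$|b(S)-a(S)|\le(1+\varepsilon)\,\delta_J(S)/(2\lambda)\qquad\text{for all }S\subseteq U.$$

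For $\varepsilon\le1$, only finitely many integer vectors satisfy these inequalities. Letting $\varepsilon\to0$, one of them satisfies the inequalities with $\varepsilon=0$.

Taking $S=\{v\}$ gives $|b(v)-a(v)|\le1$. Since $b(v)$ is not an integer, $a(v)$ is its floor or its ceiling. Taking $S=X\cap U$ and using (2) gives the cut bound. ∎

## Appendix C: Proof of Proposition 7

We use the grouping theorem from the journal version of Chuzhoy's paper [22].

> Let $Q$ be a set of degree-one terminals such that $\delta(X)\ge\frac12\min\{|Q\cap X|,|Q\setminus X|\}$ for all $X$. Then $Q$ can be partitioned into groups of size polylogarithmic in $|Q|$ with the following property. Any set of terminal pairs to which each group contributes at most one endpoint can be joined by paths with $O(1)$ paths per edge.

After replacing each link by $\lfloor c/c_0\rfloor$ copies, it suffices to assume $\lambda\ge k$ and to achieve congestion $O(1)$. Choose $H$ and $N$ as in Section 5.1. If $N=1$, that schedule is already single-path. Otherwise $dN/n\le h$, and (1), applied to the side of a cut with fewer participants, gives

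$$d\min\{|H\cap X|,|H\setminus X|\}\le2\delta(X).\tag{3}$$

Attach $d$ auxiliary pendant terminals to every hub. By (3), the grouping theorem applies. Let $Q'$ contain one terminal from each group, and let $N'$ be the largest power of $k$ with $N'\le\max\{1,|Q'|/d\}$. Then

$$\log_k(N/N')=O(1+\log_k\log n).$$

If $N'=1$, Reduce followed by Broadcast meets the claimed bound. Otherwise, keep exactly $dN'$ terminals of $Q'$, and let $w(v)\le d$ be the number kept at $v$. Lemma 2 rounds $w/d$ to a set $H'\subseteq H$ of size $N'$ with

$$\big|\,d\,|H'\cap X|-w(X)\,\big|\le\delta(X).$$

Each member of $H'$ is therefore joined to $d$ terminals of its own, and all these paths are edge-disjoint.

Run $\lceil\log_k(n/N')\rceil$ Reduce steps. Move the partial sums to distinct members of $H$ as in Section 5.1, and then to distinct members of $H'$. By (3) and the flow condition, the second move has congestion at most two.

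Now run the exchange phase on $H'$. In each step, assign one outgoing and one incoming message to each terminal. The resulting demands between terminals form cycles, so they split into three matchings. Each matching can be routed with congestion $O(1)$, and the paths between hubs and terminals add one in each direction.

Finally, reverse the gathering phase. Compared with Section 5.1, the number of steps grows by at most $\log_k(N/N')+O(1)$. ∎

## Appendix D: Latency-Optimality Proof for Hypercubes

Here $P=V=\mathbb F_2^d$ and $n=2^d$. Let $s=\lceil\log_kn\rceil$. The lower bound is the counting bound. By symmetry and reversal, it suffices to construct a Reduce to some root.

Write $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. We use Harper's inequality [23], $\delta(X)\ge|X|\log(n/|X|)$. It implies

$$\delta(X)\ge\min\{2|X|,\ n/2\}\ge|X|\qquad\text{if }|X|\le n/2.\tag{4}$$

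Say that $A'\subseteq A$ *serves* $A$ if $|A\cap X|\le\delta(X)$ for all $X$ disjoint from $A'$. By Menger's theorem, the members of $A\setminus A'$ then have edge-disjoint paths to $A'$. At most $d$ paths end at any node, so they form one Reduce step. By (4), only sets with $|X|>n/2$ need to be checked.

**The first survivors.** Let $d\ge10$ or $d=5$, and let $M=2^q$ be the least power of two with $M\ge k$. Then $M\le2d$. Choose a linear map $\sigma:\mathbb F_2^d\to\mathbb F_2^q$ with distinct nonzero columns. It is surjective because $d\ge M/2$. Its kernel $K$ has $n/M$ elements. Each coset of $K$ is independent, and every node has at most one neighbor in each coset.

If $M=k$, put $A_1=K$. If $M>k$, fix $y\ne0$. Choose the columns to avoid $y$ and to meet each of the $M/2-1$ pairs $\{x,x+y\}$ other than $\{0,y\}$. Exactly $k-M/2$ of these pairs then contain two columns. Obtain $A_1$ by adding elements of $\sigma^{-1}(y)$ to $K$ until $|A_1|=\lceil n/k\rceil$. This is possible because $k>M/2$.

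In both cases, $A_1$ has the following properties:

- **(a)** It is independent, and every node has at most two neighbors in it.
- **(b)** For each $a\in A_1$ and each coordinate $i$, there is at most one $j\ne i$ such that flipping coordinates $i$ and $j$ of $a$ gives a member of $A_1$.
- **(c)** If $d\ge10$, at most $n/4$ nodes have two neighbors in it.

For (b), the two columns must sum to $y$. For (c), each added element has $2k-M\le d$ neighbors that are adjacent to $K$. The number of nodes with two neighbors in $A_1$ is therefore at most

$$(2k-M)\Big(\frac nk-\frac nM+1\Big)\le\Big(3-\frac{2k}M-\frac Mk\Big)n+d\le(3-2\sqrt2)\,n+d\le\frac n4 .$$

**The first step for $d\ge10$.** Let $X$ be disjoint from $A_1$ with $|X|>n/2$, and put $Y=V\setminus(X\cup A_1)$. Then

$$\delta(X)=d|A_1|-e(Y,A_1)+e(X,Y),\qquad |X|\le d|A_1|-|Y|.$$

By (a) and (c), $e(Y,A_1)-|Y|\le\min\{|Y|,n/4\}$. It therefore suffices to show that $e(X,Y)\ge\min\{|Y|,n/4\}$.

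For $a\in A_1$, let $\nu_a$ be the smaller of its numbers of neighbors in $X$ and in $Y$. At least $\nu_ad/2$ four-cycles pass through $a$, a neighbor in $X$ and a neighbor in $Y$. By (b), at most $\nu_a$ of them have their fourth corner in $A_1$. Each of the others contains an edge between $X$ and $Y$.

Such an edge is counted at most four times. Indeed, $a$ must be adjacent to one of its ends, and $a$ and the edge determine the cycle. Hence $(d/2-1)\sum_a\nu_a\le4e(X,Y)$, which gives $\sum_a\nu_a\le e(X,Y)$.

Form $Y^*$ by adding to $Y$ every $a\in A_1$ with more than $d/2$ neighbors in $Y$. Then $|Y|\le|Y^*|<n/2$, and (4) gives

$$2e(X,Y)\ge e(X,Y)+\sum_a\nu_a=\delta(Y^*)\ge\min\{2|Y|,\ n/2\}.$$

Thus $A_1$ serves $V$.

**Later steps for $d\ge10$.** Since $\lceil n/k^2\rceil\le n/(2d)\le|K|$, we can choose sets $K\supseteq A_2\supseteq\dots\supseteq A_s$ with $|A_t|=\lceil n/k^t\rceil$.

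Let $t\ge1$, let $X$ be disjoint from $A_{t+1}$ with $|X|>n/2$, and put $Y=V\setminus X$. We have $|A_t\cap X|\le d|A_{t+1}|\le n/2$. If $|Y|\ge n/4$, then $\delta(X)\ge n/2$ by (4). Otherwise, put $Z=Y\setminus A_{t+1}$. Then $\delta(Z)\ge2|Z|\ge2e(Z,A_{t+1})$, and so

$$\delta(X)=d|A_{t+1}|+\delta(Z)-2e(Z,A_{t+1})\ge d|A_{t+1}|.$$

Hence $A_{t+1}$ serves $A_t$. Since $|A_s|=1$, this settles $d\ge10$.

**Small dimensions.** The hypercube is $d$-edge-connected, so any set of at most $d+1$ nodes is served by any one of its members. This settles $d=1$. For $2\le d\le9$ with $d\ne5$, direct calculation gives $2^d\le(d+1)d^{s-1}$. We use $s-1$ steps of Theorem 3 with $d-1$ ports, followed by one such final step.

For $d=5$, we have $s=2$ and $|A_1|=6$, so it remains to show that $A_1$ serves $V$. Let $X$ be disjoint from $A_1$ with $|X|>16$, and put $Y=V\setminus(X\cup A_1)$, so that $|Y|\le9$. The number $\delta(X)-|X|$ is even, so it suffices to show that it exceeds $-2$.

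If $|Y|\le7$, then (a) and Harper's inequality give

$$\delta(X)-|X|\ge4+\delta(Y)-3|Y|>-2.$$

If $|Y|\in\{8,9\}$, the complement of $X$ has 14 or 15 nodes. Harper's inequality then gives $\delta(X)>16\ge|X|-2$. ∎
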